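\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title[Controllability of the Cahn-Hilliard-Burgers' equation]
{A direct proof of the local controllability of the Cahn-Hilliard-Burgers'
equation around certain steady states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35K52, 35Q35, 93B05, 93C20}
\keywords{Null controllability, Cauchy problem in the space variable,
fictitious control, time iteration}

\begin{abstract}
We consider the one-dimensional Cahn-Hilliard-Burgers' equation near a steady
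state whose concentration is a constant different from $0$ and $\pm1$ and whose
velocity belongs to $H^2$. Bag, Dharmatti, Majumdar and Mitra proved that small
$L^2$ perturbations of such a state can be driven to zero in any positive time
by one interior control in the concentration equation. We give a short,
self-contained proof of their theorem. The null control of the linearized system
is written down directly: we cut off the free solution in time and remove the
resulting error by a series of solutions of ordinary differential equations. No
Carleman estimate, observability inequality or earlier controllability theorem
is used. The cost obtained is $Me^{M/T}$, in place of $Me^{M(T+T^{-m})}$ with
$m>3$. The nonlinear result follows by applying the linear control on a sequence
of shrinking time intervals.
\end{abstract}

\maketitle

\section{Introduction}

The Cahn-Hilliard-Navier-Stokes system \cite{HH} describes a mixture of two
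fluids through a velocity $u$ and a relative concentration $\phi$. Its
one-dimensional analogue is the Cahn-Hilliard-Burgers' equation. With viscosity
$\gamma>0$, potential $F(r)=(r^2-1)^2$ and a force $f_s\in L^2(0,1)$, it reads
\begin{equation}\label{CHB}
\begin{cases}
u_t-\gamma u_{xx}+uu_x=-\phi_{xx}\phi_x+F'(\phi)\phi_x+f_s&\text{in }Q_T,\\
\phi_t+u\phi_x+\phi_{xxxx}=(F'(\phi))_{xx}+\chi_{\cO}h&\text{in }Q_T,\\
u=\phi_x=\phi_{xxx}=0&\text{on }(0,T)\times\{0,1\}.
\end{cases}
\end{equation}
Here $Q_T=(0,T)\times(0,1)$, and the control $h$ acts on a nonempty open set
$\cO\subset(0,1)$. Spaces of functions of $x$ are taken over $(0,1)$ unless
another set is indicated.

The target is a steady state $(\bar u,\bar\phi)$ such that
\begin{equation}\label{steady}
\bar\phi\in\mathbb R\setminus\{0,1,-1\},\qquad \bar u\in H^2\cap H^1_0,\qquad
-\gamma\bar u''+\bar u\,\bar u'=f_s .
\end{equation}
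Put $\gamma_1=4\bar\phi^3-4\bar\phi$ and $\gamma_2=4-12\bar\phi^2$, so that
$\gamma_1\ne0$. The deviation $y=(w,\psi)=(u-\bar u,\phi-\bar\phi)$ solves
\begin{equation}\label{NL}
\begin{cases}
w_t-\gamma w_{xx}+(\bar uw)_x=\gamma_1\psi_x+N_1(y)&\text{in }Q_T,\\
\psi_t+\psi_{xxxx}+\gamma_2\psi_{xx}+\bar u\psi_x=N_2(y)+\chi_{\cO}h
&\text{in }Q_T,\\
w=\psi_x=\psi_{xxx}=0&\text{on }(0,T)\times\{0,1\},\\
y(0)=y_0=(w_0,\psi_0),
\end{cases}
\end{equation}
where
\begin{equation}\label{N}
\begin{aligned}
N_1(y)&=-ww_x-\psi_x\psi_{xx}+4\psi^3\psi_x+12\bar\phi\psi^2\psi_x
+(12\bar\phi^2-4)\psi\psi_x,\\
N_2(y)&=-w\psi_x+12\psi^2\psi_{xx}+24\bar\phi\psi\psi_{xx}+24\psi\psi_x^2
+24\bar\phi\psi_x^2 .
\end{aligned}
\end{equation}
The linearized system is
\begin{equation}\label{LIN}
\begin{cases}
w_t-\gamma w_{xx}+(\bar uw)_x=\gamma_1\psi_x&\text{in }Q_T,\\
\psi_t+\psi_{xxxx}+\gamma_2\psi_{xx}+\bar u\psi_x=\chi_{\cO}h&\text{in }Q_T,
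\end{cases}
\end{equation}
with the boundary and initial conditions of \eqref{NL}. We work in the spaces
\begin{gather*}
H=L^2\times L^2,\qquad
V=H^1_0\times\{\psi\in H^2:\ \psi'(0)=\psi'(1)=0\},\\
X_T=C([0,T];H)\cap L^2(0,T;V).
\end{gather*}
We prove the following two results, beginning with the linear one.

\begin{theorem}\label{thm-lin}
Assume \eqref{steady} and let $\cO\subset(0,1)$ be nonempty and open. There is
$M>0$ such that, for every $T>0$ and $y_0\in H$, one can find
$h\in L^2(0,T;L^2(\cO))$ for which the unique solution $y\in X_T$ of \eqref{LIN}
satisfies $y(T)=0$, and
\begin{equation}\label{cost}
\|h\|_{L^2(0,T;L^2(\cO))}\le Me^{M/T}\|y_0\|_H .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm-nl}
Assume \eqref{steady} and let $\cO\subset(0,1)$ be nonempty and open. There is
$M>0$ such that, for every $T>0$ and every $y_0\in H$ with
$\|y_0\|_H\le M^{-1}e^{-M/T}$, one can find a control $h$ satisfying
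\eqref{cost} for which \eqref{NL} has a solution $y\in X_T$ with $y(T)=0$.
\end{theorem}

\begin{remark}
Both controllability statements are due to Bag, Dharmatti, Majumdar and Mitra
\cite[Theorems 1.3 and 1.4]{BDMM}, whose linear cost is $Me^{M(T+T^{-m})}$ with
$m>3$. Since $1/T\le T+T^{-m}$, their estimate follows from \eqref{cost}. They
take $f_s$ small in order to produce $\bar u$. Once $\bar u$ is given, we need
no condition on its size.
\end{remark}

The idea of the proof of Theorem \ref{thm-lin} is as follows. We multiply the
uncontrolled solution by a function of time that decreases from $1$ to $0$. The
product has the right initial and final values, but it solves the system only up
to a source term. To cancel this source we integrate the system in the variable
$x$, once from $x=0$ and once from $x=1$, and glue the two solutions inside
$\cO$. The gluing leaves an error in each equation, supported in $\cO$. When the
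velocity is replaced by its primitive, the coupling term is just $\gamma_1\psi$,
so the error in the first equation can be absorbed into $\psi$. The error in the
second equation is the control. For Theorem \ref{thm-nl}, we feed the linear
control into the nonlinear system. The state reached is quadratically small, and
we repeat the operation on shorter and shorter intervals.

Let us describe the earlier work and the origin of these ideas. The proof in
\cite{BDMM} adapts the Carleman estimates of Guerrero \cite{Gue} for the heat
equation and of Guzm\'an \cite{Guz} for the Cahn-Hilliard equation. It combines
them into an estimate for the adjoint system with one observation, as Cerpa,
Mercado and Pazoto \cite{CMP} did for the stabilized Kuramoto-Sivashinsky
system. It then uses duality, the source term method of Liu, Takahashi and
Tucsnak \cite{LTT}, and a fixed point in weighted spaces.

Controlling a scalar parabolic equation through a Gevrey cut-off in time and a
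Cauchy problem in space goes back to Jones \cite{Jon} and Littman \cite{Lit};
see also Guo and Littman \cite{GL}. The closest work to our linear construction
is the flatness approach of Martin, Rosier and Rouchon \cite{MRR}. They treat
scalar second order equations with rough coefficients by series of iterated
solutions of ordinary differential equations, and they also deduce interior
controls. Moving an error from one equation to another through the coupling is
the fictitious control method; see \cite{GBPG,CL,DL}. The iteration in Section
\ref{sec-nl} is Marbach's reformulation \cite[Section 3.3]{Mar} of the method of
\cite{LTT}, and we include its short proof in our setting.
Hern\'andez-Santamar\'ia \cite{HS} used that iteration for the Boussinesq
system, after obtaining a cost $Ce^{C/T}$ for its linearization by spectral
inequalities.

Our contribution is to make these ideas work together for \eqref{LIN}, where the
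equations have different orders, the coupling is of first order, and $\bar u$ is
only in $H^2$. Because of the last point, the gluing error is not regular enough
to be added to $\psi$ as it stands. Lemma \ref{lem-R} supplies the two missing
derivatives.

Section \ref{sec-wp} recalls the well-posedness of the linear system, and Section
\ref{sec-ode} contains two lemmas on ordinary differential equations. Theorems
\ref{thm-lin} and \ref{thm-nl} are proved in Sections \ref{sec-lin} and
\ref{sec-nl}. Section \ref{sec-rem} comments on the hypotheses. Throughout, $C$
and $c$ denote positive constants that depend only on $\gamma$, $\bar u$,
$\bar\phi$ and $\cO$.

\section{Well-posedness of the linear system}\label{sec-wp}

Define
\begin{gather*}
P\psi=\psi''''+\gamma_2\psi''+\bar u\psi',\qquad
A(w,\psi)=\big(-\gamma w''+(\bar uw)'-\gamma_1\psi',\ P\psi\big),\\
D(A)=\{(w,\psi)\in H^2\times H^4:\ w=\psi'=\psi'''=0\text{ at }x=0,1\}.
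\end{gather*}
Then \eqref{LIN} is the equation $y'+Ay=(0,\chi_\cO h)$, and \eqref{NL} has the
additional source $N(y)=(N_1(y),N_2(y))$.

\begin{lemma}\label{lem-wp}
The operator $-A$ generates an analytic semigroup on $H$. For $y_0\in H$ and
$f\in L^1(0,T;H)$, the problem $y'+Ay=f$, $y(0)=y_0$, has a unique weak solution
$y\in X_T$. It is given by Duhamel's formula, and
\begin{equation}\label{energy}
\|y\|_{X_T}\le Ce^{CT}\big(\|y_0\|_H+\|f\|_{L^1(0,T;H)}\big).
\end{equation}
\end{lemma}

\begin{proof}
The operator $A_0(w,\psi)=(-\gamma w'',\psi'''')$ with domain $D(A)$ is
diagonalized by sine series for $w$ and cosine series for $\psi$. It is
self-adjoint and nonnegative, and $(A_0y,y)_H+\|y\|_H^2$ is equivalent to
$\|y\|_V^2$. Since $A-A_0$ is bounded from $V$ to $H$, we have, for
$y\in D(A)$ and every $\varepsilon>0$,
\[
\|(A-A_0)y\|_H\le\varepsilon\|A_0y\|_H+C_\varepsilon\|y\|_H,\qquad
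(Ay,y)_H\ge c\|y\|_V^2-C\|y\|_H^2 .
\]
A generator of an analytic semigroup remains one under a perturbation that
satisfies the first inequality \cite[Theorem III.2.10]{EN}. For $y_0\in D(A)$
and $f\in C^1([0,T];H)$, the second inequality gives
\[
\tfrac12\tfrac{d}{dt}\|y\|_H^2+c\|y\|_V^2\le C\|y\|_H^2+\|f\|_H\|y\|_H .
\]
Gronwall's lemma yields \eqref{energy}, and general data follow by density. The
difference of two weak solutions lies in $L^2(0,T;V)\cap H^1(0,T;V')$, so it
obeys the same inequality with $f=0$ and vanishes.
\end{proof}

We use analyticity in the following form, after complexifying $H$. There is
$\kappa\in(0,1)$ such that $s\mapsto e^{-sA}$ is holomorphic near each closed
disc $|s-t|\le\kappa t$, $t>0$, and
\begin{equation}\label{analytic}
\|e^{-sA}\|_{\mathcal L(H)}\le C\qquad\text{for }|s-t|\le\kappa t,\quad 0<t\le1 .
\end{equation}

\section{Estimates for ordinary differential equations}\label{sec-ode}

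Fix an interval $\omega=(a,b)$ with $a<b$ and $[a,b]\subset\cO$. We introduce
the differential expressions, without boundary conditions,
\[
LW=-\gamma W''+\bar uW',\qquad B(W,\psi)=(LW-\gamma_1\psi,\ P\psi).
\]
The function $W$ plays the role of a primitive of the velocity: if $w=W'$, then
$(LW-\gamma_1\psi)'$ is the first component of $A(w,\psi)$.

For $j\in\{0,1\}$ and $G\in H$, let $J_jG=(W,\psi)$ be the solution of the linear
Cauchy problem
\begin{equation}\label{cauchy}
B(W,\psi)=G\ \text{ in }(0,1),\qquad
W=W'=\psi=\psi'=\psi''=\psi'''=0\ \text{ at }x=j .
\end{equation}

\begin{lemma}\label{lem-J}
The operators $J_0,J_1:H\to H^2\times H^4$ are bounded. There is $C_0>0$ such
that
\[
\|J_j^n\|_{\mathcal L(H)}\le \frac{C_0^n}{(n!)^2},\qquad n\ge0,\quad j=0,1 .
\]
\end{lemma}

\begin{proof}
We treat $j=0$; the other case is symmetric. The vector
$U=(W,W',\psi,\psi',\psi'',\psi''')$ solves a first order linear system with
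bounded coefficients. Thus $|U'|\le C(|U|+|G|)$ and $U(0)=0$, and Gronwall's
lemma gives $|U(x)|\le C_0\int_0^x|G|$. This proves the first assertion. As $W'$
and $\psi'$ are components of $U$, one more integration gives
$|J_0G(x)|\le C_0\int_0^x(x-\xi)|G(\xi)|\,d\xi$. By induction, for $n\ge1$,
\[
|J_0^nG(x)|\le C_0^n\int_0^x\frac{(x-\xi)^{2n-1}}{(2n-1)!}\,|G(\xi)|\,d\xi
\le\frac{C_0^n}{(2n-1)!}\,\|G\|_H .
\]
It remains to note that $(2n-1)!\ge(n!)^2$.
\end{proof}

The next lemma inverts $L$ without leaving $\omega$, up to a smooth remainder.

\begin{lemma}\label{lem-R}
There are bounded linear operators $R,K:H^2\to H^4$ such that $LRg=g-Kg$ for all
$g\in H^2$. If $g$ vanishes outside $\omega$, then so do $Rg$ and $Kg$.
\end{lemma}

\begin{proof}
For $g\in L^2$, let $v=Sg$ solve $Lv=g$ in $(0,1)$ with $v(a)=v'(a)=0$. Then
$S:L^2\to H^2$ is bounded. Since $\bar u\in H^2$, two uses of the identity
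$\gamma v''=\bar uv'-g$ show that $S:H^2\to H^4$ is bounded.

The vector $\Gamma g=(v(b),v'(b))$ depends only on $g|_\omega$. The map
$\Gamma:L^2(\omega)\to\mathbb R^2$ is continuous. It is also onto: take $g=Lp$,
where $p$ is the cubic polynomial with $p(a)=p'(a)=0$ and prescribed values
$p(b)$, $p'(b)$. Hence $\Gamma(C_c^\infty(\omega))$ is a dense subspace of
$\mathbb R^2$, that is, all of $\mathbb R^2$. Choose a linear map
$E:\mathbb R^2\to C_c^\infty(\omega)$ with $\Gamma E=\mathrm{Id}$, and set
\[
Kg=E\Gamma g,\qquad Rg=S(g-Kg).
\]
Then $LRg=g-Kg$. Moreover $\Gamma(g-Kg)=0$, so $Rg$ and $(Rg)'$ vanish at both
$a$ and $b$. If $g=0$ outside $\omega$, then $LRg=0$ there, and $Rg=0$ there by
uniqueness for the Cauchy problem.
\end{proof}

\section{Controllability of the linear system}\label{sec-lin}

\subsection{Cancellation of a source term}
Set $\delta=1/(2C_0)$, where $C_0$ comes from Lemma \ref{lem-J}. A smooth
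function on $[0,T]$ is called \emph{flat} if it vanishes, with all its
derivatives, at $t=0$ and $t=T$.

\begin{proposition}\label{prop-source}
Let $T>0$ and $\Lambda\ge0$. Let $f=(f_1,f_2)\in C^\infty([0,T];H)$ be flat, with
\begin{equation}\label{gevrey}
\|f^{(n)}(t)\|_H\le\Lambda\,\delta^n(n!)^2,\qquad n\ge0,\quad t\in[0,T].
\end{equation}
Then there are flat functions $z\in C^\infty([0,T];D(A))$ and
$h\in C^\infty([0,T];L^2)$ such that
\[
z'+Az=f+(0,h),\qquad h=0\text{ outside }[0,T]\times\omega,\qquad
\sup_{t\in[0,T]}\|h(t)\|_{L^2}\le C\Lambda .
\]
\end{proposition}

\begin{proof}
For a Banach space $Y$, we write $g\in\cF(Y)$ when $g\in C^\infty([0,T];Y)$ is
flat and $\sup_t\|g^{(k)}(t)\|_Y\le C(k)\Lambda$ for each $k\ge0$, with $C(k)$
independent of $f$, $\Lambda$ and $T$. This property is preserved by sums, by
$\partial_t$, and by fixed bounded linear operators.

\smallskip
\noindent\textbf{Step 1. Integration from each endpoint.}
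Put $g_1(t,x)=\int_0^xf_1(t,\xi)\,d\xi$ and $G=(g_1,f_2)$. Then
$g_1\in\cF(H^1)$, and $G$ satisfies \eqref{gevrey}. For $j=0,1$, define
\begin{equation}\label{series}
Z^j=(W^j,\Psi^j)=\sum_{n\ge0}(-1)^nJ_j^{n+1}G^{(n)} .
\end{equation}
By Lemma \ref{lem-J}, for every $k\ge0$,
\[
\sum_{n\ge0}\sup_t\big\|J_j^{n+1}G^{(n+k)}(t)\big\|_{H^2\times H^4}
\le C\Lambda\,\delta^k\sum_{n\ge0}2^{-n}\Big(\frac{(n+k)!}{n!}\Big)^2
\le C(k)\Lambda .
\]
So \eqref{series} can be differentiated term by term, and
$Z^j\in\cF(H^2\times H^4)$. Like each term of the series, $Z^j$ satisfies the
conditions at $x=j$ in \eqref{cauchy}. Since $BJ_j=\mathrm{Id}$, we have
$BZ^j=G-\partial_tZ^j$, that is,
\begin{equation}\label{sideways}
W^j_t+LW^j-\gamma_1\Psi^j=g_1,\qquad \Psi^j_t+P\Psi^j=f_2 .
\end{equation}
In particular
$\gamma W^j_{xx}=W^j_t+\bar uW^j_x-\gamma_1\Psi^j-g_1\in\cF(H^1)$, and therefore
$W^j\in\cF(H^3)$.

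\smallskip
\noindent\textbf{Step 2. Gluing inside $\omega$.}
Fix $\zeta\in C^\infty([0,1])$ with $\zeta=0$ on $[0,a]$ and $\zeta=1$ on
$[b,1]$. Let $(W,\Psi)=(1-\zeta)Z^0+\zeta Z^1$. By \eqref{sideways},
\[
W_t+LW-\gamma_1\Psi=g_1+r,\qquad
r=(L\zeta)(W^1-W^0)-2\gamma\zeta'\,(W^1-W^0)_x .
\]
The error $r$ vanishes outside $\omega$. It belongs to $\cF(H^2)$, because
$L\zeta\in H^2$ and $W^j\in\cF(H^3)$.

\smallskip
\noindent\textbf{Step 3. Absorbing the error into the concentration.}
With $R$ and $K$ from Lemma \ref{lem-R}, set
\begin{equation}\label{absorb}
\widetilde W=W-Rr\in\cF(H^3),\qquad
\widetilde\Psi=\Psi+\frac{1}{\gamma_1}\,(Kr-Rr_t)\in\cF(H^4).
\end{equation}
Then
\begin{equation}\label{exact}
\widetilde W_t+L\widetilde W-\gamma_1\widetilde\Psi
=g_1+r-Rr_t-(r-Kr)-(Kr-Rr_t)=g_1 .
\end{equation}
We finally define
\[
z=(\widetilde W_x,\widetilde\Psi)\in\cF(H^2\times H^4),\qquad
h=\widetilde\Psi_t+P\widetilde\Psi-f_2\in\cF(L^2).
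\]
The first component of $z'+Az=f+(0,h)$ is the $x$-derivative of \eqref{exact},
and the second is the definition of $h$. The corrections in \eqref{absorb}
vanish outside $\omega$, so $(\widetilde W,\widetilde\Psi)$ equals $Z^0$ for
$x\le a$ and $Z^1$ for $x\ge b$. Hence $z(t)$ satisfies the boundary conditions
of $D(A)$, and $h=0$ outside $\omega$ by \eqref{sideways}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lin}}
We may assume $T\le1$: for $T>1$, take the control for time $1$ and extend it by
zero. With $\kappa$ as in \eqref{analytic} and $\beta=2/(\kappa\delta)$, define
\[
\rho(t)=\exp\Big(-\frac\beta t-\frac\beta{T-t}\Big),\qquad
I=\int_0^T\rho,\qquad \theta(t)=\frac1I\int_t^T\rho,\qquad
f(t)=\frac{\rho(t)}{I}\,e^{-tA}y_0 .
\]
Integration over $(T/3,2T/3)$ gives $I\ge\frac T3e^{-6\beta/T}\ge e^{-C/T}$.

We check that Proposition \ref{prop-source} applies to $f$. Let $0<t<T$ and
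$d=\min(t,T-t)$, and let $s\in\mathbb C$ satisfy $|s-t|\le\kappa d$. From
$|s-t|<t$ we get $|s|^2<2t\operatorname{Re}s$, that is,
$\operatorname{Re}\frac1s>\frac1{2t}$. In the same way
$\operatorname{Re}\frac1{T-s}>\frac1{2(T-t)}$. Thus $|\rho(s)|\le e^{-\sigma}$,
where $\sigma=\beta/(2d)$. Since $1/(\kappa d)=\delta\sigma$, Cauchy's estimate
on this disc and \eqref{analytic} give
\[
\|f^{(n)}(t)\|_H\le Ce^{C/T}\|y_0\|_H\;\delta^n\,n!\;\sigma^ne^{-\sigma},
\qquad n\ge0 .
\]
The right-hand side tends to $0$ as $t\to0$ and as $t\to T$, so $f$ extends to a
flat function on $[0,T]$. As $\sigma^ne^{-\sigma}\le n!$, the bound
\eqref{gevrey} holds with $\Lambda=Ce^{C/T}\|y_0\|_H$.

Let $z$ and $h$ be given by Proposition \ref{prop-source}, and put
\[
y(t)=\theta(t)\,e^{-tA}y_0+z(t).
\]
Then $y\in X_T$, $y(0)=y_0$ and $y(T)=0$. Since $\theta'=-\rho/I$ and
$\omega\subset\cO$,
\[
y'+Ay=-f+f+(0,h)=(0,\chi_\cO h).
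\]
So $y$ is the solution of \eqref{LIN}, and the bound $\|h(t)\|_{L^2}\le C\Lambda$
gives \eqref{cost}. \qed

\section{Local null controllability of the nonlinear system}\label{sec-nl}

We first estimate the nonlinear terms. The embeddings are the ones used in
\cite[Section 6]{BDMM}, here without weights.

\begin{lemma}\label{lem-N}
If $0<\tau\le1$ and $y,\tilde y$ lie in the closed unit ball of $X_\tau$, then
\[
\|N(y)-N(\tilde y)\|_{L^1(0,\tau;H)}
\le C\big(\|y\|_{X_\tau}+\|\tilde y\|_{X_\tau}\big)\|y-\tilde y\|_{X_\tau}.
\]
\end{lemma}

\begin{proof}
We have $H^1\subset L^\infty$ and
$\|\psi\|_{H^1}^2\le C\|\psi\|_{L^2}\|\psi\|_{H^2}$. Hence $C\|y\|_{X_\tau}$
bounds the norms of
\[
w,\ \psi_x\ \text{ in }L^2_tL^\infty_x,\qquad
\psi\ \text{ in }L^4_tL^\infty_x,\qquad
w_x,\ \psi_{xx}\ \text{ in }L^2_tL^2_x,\qquad
\psi_x\ \text{ in }L^4_tL^2_x .
\]
In each monomial of \eqref{N}, we place the last factor in $L^2_x$ and the others
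in $L^\infty_x$. The reciprocals of the time exponents add up as follows:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
ww_x,\ \psi_x\psi_{xx}&w\psi_x&\psi^k\psi_x\ (k=1,2,3)
&\psi^k\psi_{xx}\ (k=1,2)&\psi^k\psi_x\psi_x\ (k=0,1)\\ \hline
\frac12+\frac12&\frac12+\frac14&\frac k4+\frac14&\frac k4+\frac12
&\frac k4+\frac12+\frac14
\end{array}
\]
Every sum is at most $1$. By H\"older's inequality, each monomial therefore comes
from a multilinear map of degree $2$, $3$ or $4$ on $X_\tau$ with values in
$L^1(0,\tau;L^2)$, bounded uniformly for $\tau\le1$. Replacing $y$ by $\tilde y$
in one factor at a time gives the estimate.
\end{proof}

Next we apply the linear control to the nonlinear system.

\begin{lemma}\label{lem-step}
There is $c_*>0$ with the following property. If $0<\tau\le1$ and
$\|y_0\|_H\le e^{-c_*/\tau}$, then there are a control $h$ and a solution
$y\in X_\tau$ of \eqref{NL} on $(0,\tau)$ such that
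\[
\|y\|_{X_\tau}+\|h\|_{L^2(0,\tau;L^2(\cO))}\le e^{c_*/\tau}\|y_0\|_H,\qquad
\|y(\tau)\|_H\le e^{c_*/\tau}\|y_0\|_H^2 .
\]
\end{lemma}

\begin{proof}
Let $h$ and $y^\ell$ be the control and the solution given by Theorem
\ref{thm-lin} in time $\tau$. By \eqref{cost} and \eqref{energy},
\[
\eta:=\|y^\ell\|_{X_\tau}+\|h\|_{L^2(0,\tau;L^2(\cO))}\le e^{C_1/\tau}\|y_0\|_H,
\]
with $C_1>0$ independent of $\tau$. Solutions of \eqref{NL} with this control are
the fixed points of
\[
\Phi(y)(t)=y^\ell(t)+\int_0^te^{-(t-s)A}N(y(s))\,ds .
\]
By \eqref{energy} and Lemma \ref{lem-N}, there is $C_2\ge1$, independent of
$\tau$, such that $\Phi$ is $C_2\eta$-Lipschitz on the ball
$\|y\|_{X_\tau}\le2\eta$ whenever $2\eta\le1$. Take $c_*=2C_1+\log(3C_2)$. The
assumption on $y_0$ then gives $C_2\eta\le1/3$. As $\Phi(0)=y^\ell$, the map
$\Phi$ is a contraction of that ball into itself. Since $y^\ell(\tau)=0$, its
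fixed point satisfies
\[
\|y\|_{X_\tau}+\|h\|_{L^2(0,\tau;L^2(\cO))}\le3\eta,\qquad
\|y(\tau)\|_H\le\|\Phi(y)-\Phi(0)\|_{X_\tau}\le2C_2\eta^2 .
\]
Both claims follow from the choice of $c_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-nl}]
We may again assume $T\le1$, because a solution that has reached zero can be
continued by zero with $h=0$. For $k\ge0$, set
\[
T_k=T\big(1-(2/3)^k\big),\qquad \tau_k=T_{k+1}-T_k=\tfrac T3\,(2/3)^k,\qquad
\lambda_k=e^{c_*/\tau_k},
\]
so that $\lambda_{k+1}=\lambda_k^{3/2}$. Suppose that
$\varepsilon:=\lambda_0^2\|y_0\|_H=e^{6c_*/T}\|y_0\|_H$ is at most $1$.

We construct $y$ and $h$ on successive intervals, keeping the bound
$\|y(T_k)\|_H\le\varepsilon\lambda_k^{-2}$, which is true for $k=0$. If it holds
at $T_k$, then Lemma \ref{lem-step} applies on $(T_k,T_{k+1})$ with initial state
$y(T_k)$, and
\[
\|y(T_{k+1})\|_H\le\lambda_k\,\varepsilon^2\lambda_k^{-4}
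\le\varepsilon\lambda_k^{-3}=\varepsilon\lambda_{k+1}^{-2}.
\]
This defines $y$ and $h$ on $[0,T)$. By the same lemma,
\[
\|y(T_k+\cdot)\|_{X_{\tau_k}}+\|h\|_{L^2(T_k,T_{k+1};L^2(\cO))}
\le\varepsilon\lambda_k^{-1}\le\varepsilon\,e^{-3c_*(3/2)^k}.
\]
These bounds are summable in $k$. Hence $y(t)\to0$ in $H$ as $t\to T$, and
setting $y(T)=0$ gives $y\in X_T$. Lemma \ref{lem-N}, used on each interval,
gives $N(y)\in L^1(0,T;H)$, so $y$ solves \eqref{NL} on $(0,T)$. Finally
$\|h\|_{L^2(0,T;L^2(\cO))}\le C\varepsilon=Ce^{6c_*/T}\|y_0\|_H$. The theorem
follows for $M$ large enough.
\end{proof}

\section{Further remarks}\label{sec-rem}

\emph{Role of the hypotheses.} The condition $\bar\phi\notin\{0,1,-1\}$ is used
only to divide by $\gamma_1$ in \eqref{absorb}. When $\gamma_1=0$, the control
has no effect on the first equation of \eqref{LIN}. The full $H^2$ regularity of
$\bar u$ is used only in Lemma \ref{lem-R} and in the bound for the error $r$.
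The equation satisfied by $\bar u$ serves only to pass from \eqref{CHB} to
\eqref{NL}.

\smallskip
\emph{Other settings.} The construction is one-dimensional, since it rests on
the Cauchy problem \eqref{cauchy}. It also uses that $\bar\phi$ is constant,
which makes the coupling term $\gamma_1\psi_x$ the derivative of a multiple of
$\psi$. We do not address the questions raised in \cite[Section 7]{BDMM}, such as
non-constant concentrations and higher dimensions.

\begin{thebibliography}{99}

\bibitem{BDMM} M.~Bag, S.~Dharmatti, S.~Majumdar and D.~Mitra, \emph{Local
controllability of the Cahn-Hilliard-Burgers' equation around certain steady
states}, arXiv:2601.22611, 2026.

\bibitem{CMP} E.~Cerpa, A.~Mercado and A.~F.~Pazoto, \emph{Null controllability
of the stabilized Kuramoto-Sivashinsky system with one distributed control},
SIAM J. Control Optim. 53 (2015), 1543--1568.

\bibitem{CL} J.-M.~Coron and P.~Lissy, \emph{Local null controllability of the
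three-dimensional Navier-Stokes system with a distributed control having two
vanishing components}, Invent. Math. 198 (2014), 833--880.

\bibitem{DL} M.~Duprez and P.~Lissy, \emph{Indirect controllability of some
linear parabolic systems of $m$ equations with $m-1$ controls involving coupling
terms of zero or first order}, J. Math. Pures Appl. 106 (2016), 905--934.

\bibitem{EN} K.-J.~Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear
Evolution Equations}, Graduate Texts in Mathematics 194, Springer, 2000.

\bibitem{GBPG} M.~Gonz\'alez-Burgos and R.~P\'erez-Garc\'ia,
\emph{Controllability results for some nonlinear coupled parabolic systems by one
control force}, Asymptot. Anal. 46 (2006), 123--162.

\bibitem{Gue} S.~Guerrero, \emph{Null controllability of some systems of two
parabolic equations with one control force}, SIAM J. Control Optim. 46 (2007),
379--394.

\bibitem{GL} Y.-J.~L.~Guo and W.~Littman, \emph{Null boundary controllability for
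semilinear heat equations}, Appl. Math. Optim. 32 (1995), 281--316.

\bibitem{Guz} P.~Guzm\'an, \emph{Local exact controllability to the trajectories
of the Cahn-Hilliard equation}, Appl. Math. Optim. 82 (2020), 279--306.

\bibitem{HS} V.~Hern\'andez-Santamar\'ia, \emph{A Lebeau--Robbiano approach to
the controllability of the Boussinesq system with a reduced number of controls},
arXiv:2608.12815, 2026.

\bibitem{HH} P.~C.~Hohenberg and B.~I.~Halperin, \emph{Theory of dynamic critical
phenomena}, Rev. Mod. Phys. 49 (1977), 435--479.

\bibitem{Jon} B.~F.~Jones, Jr., \emph{A fundamental solution for the heat
equation which is supported in a strip}, J. Math. Anal. Appl. 60 (1977),
314--324.

\bibitem{Lit} W.~Littman, \emph{Boundary control theory for hyperbolic and
parabolic partial differential equations with constant coefficients}, Ann. Scuola
Norm. Sup. Pisa Cl. Sci. (4) 5 (1978), 567--580.

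\bibitem{LTT} Y.~Liu, T.~Takahashi and M.~Tucsnak, \emph{Single input
controllability of a simplified fluid-structure interaction model}, ESAIM Control
Optim. Calc. Var. 19 (2013), 20--42.

\bibitem{Mar} F.~Marbach, \emph{Time-iteration methods for controllability},
arXiv:2602.19272, 2026.

\bibitem{MRR} P.~Martin, L.~Rosier and P.~Rouchon, \emph{Null controllability of
one-dimensional parabolic equations by the flatness approach}, SIAM J. Control
Optim. 54 (2016), 198--220.

\end{thebibliography}

\end{document}
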